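\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bR}{\mathbb R}
\newcommand{\cPH}{\mathcal{PH}}

\title{A Sorting Proof for the Permutahedron with a Tiebreaking Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The permutahedron (the convex hull of the permutations of $(1,2,\dotsc,n)$) is the feasible set of several convex relaxations of ordering problems. Lim and Wright \cite{LW} proved that after it is cut by the tiebreaking constraint $x_1+1\le x_n$, all of its extreme points are still permutations. We give a proof of a few lines: given a linear objective, average its first and last coefficients if they are out of order, and then sort. The argument needs no information about the edges or other faces of the permutahedron. It extends to every constraint $x_i+k\le x_j$ with $k\in\{1,\dotsc,n-1\}$, a generalization that is stated in \cite{LW} without proof.
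\end{abstract}

\section{Introduction} \label{sec:intro}

A convex relaxation of an ordering problem is of little use when its objective cannot tell an ordering from the reverse ordering, because the center of the permutahedron is then optimal. For the 2-SUM problem, Fogel et~al.~\cite{Fogel} break this symmetry by asking that object $1$ precede object $n$. In the sorting network relaxation of Lim and Wright~\cite{LW}, this requirement takes the form $x_1+1\le x_n$. Cutting a polytope with a halfspace usually creates new extreme points, but Lim and Wright showed that this cut creates none \cite[Theorem~C.2]{LW}. That theorem is our subject. It is the theorem of \cite{LW} due to its authors; the other one there, on sorting networks, is due to Goemans~\cite{Goemans}.

The proof in \cite{LW} writes each non-permutation on the cutting hyperplane as the midpoint of two feasible points. It uses five lemmas, which locate a run of slack majorization inequalities and then construct a perturbation for each way in which coordinates $1$ and $n$ can meet the ends of that run.

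The theorem can also be reached through scheduling theory, since a single precedence relation is a series-parallel order. Linear descriptions for all such orders were given by von Arnim et~al.~\cite{AFS} (see also Schulz~\cite{Schulz}) and by Queyranne and Wang~\cite{QW}. Goemans and Williamson~\cite{GW} reproved the latter description in the course of a linear programming analysis of Lawler's algorithm~\cite{Lawler}. A third route starts from the classification of the edges of the permutahedron \cite{GG}: a new extreme point would lie inside an edge, and one checks that no edge crosses the hyperplane. This deduction is short, but the classification must be proved first, and the usual proof of it already uses both of the facts on which our whole argument rests.

Those facts are that an extreme point of a polytope is the unique maximizer of some linear function, and that sorting maximizes a linear function over the permutahedron. We combine them by moving the constraint into the objective, with a multiplier given in closed form. The ideas have close precedents. Averaging two coefficients is the simplest case of merging jobs, as in the algorithms of Sidney~\cite{Sidney} and Lawler~\cite{Lawler}, and van de Velde~\cite{vdV} obtained bounds for scheduling problems by attaching multipliers to precedence constraints and sorting. Our contribution is to reduce the theorem to one such step, and to give an explicit multiplier for the constraints $x_i+k\le x_j$, which are not precedence constraints when $k>1$.

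Section~\ref{sec:prelim} fixes notation and recalls the two facts. Section~\ref{sec:main} proves the theorem and its generalization, and Section~\ref{sec:uses} records what they imply for the relaxation. The appendix proves Goemans' theorem, also by sorting the objective.

\section{Permutahedron, Sorting, and Linear Objectives} \label{sec:prelim}

Let $n\ge2$ and $[n]=\{1,\dotsc,n\}$, and let $e_a$ be the $a$th unit vector of $\bR^n$. We identify a permutation $\pi$ of $[n]$ with the vector $(\pi(1),\dotsc,\pi(n))^T$. The convex hull of these vectors is the \emph{permutahedron} $\cPH^n$.

\begin{definition}
A permutation $\pi$ \emph{sorts} $c\in\bR^n$ if $\pi(a)<\pi(b)$ implies $c_a\le c_b$.
\end{definition}

Thus we list the indices in nondecreasing order of $c$, breaking ties as we please, and let $\pi(a)$ be the position of $a$ in the list. The following lemma is the classical rearrangement inequality \cite{HLP}.

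\begin{lemma} \label{lem:sort}
If $\pi$ sorts $c$, then $c^Tx\le c^T\pi$ for all $x\in\cPH^n$.
\end{lemma}

\begin{proof}
Relabel the coordinates so that $\pi=(1,\dotsc,n)^T$ and $c_1\le\dotsb\le c_n$. Then
\[
  c^Tx=c_1(x_1+\dotsb+x_n)+\sum_{t=2}^n(c_t-c_{t-1})(x_t+\dotsb+x_n).
\]
On $\cPH^n$ the sum $x_1+\dotsb+x_n$ is constant, and $x_t+\dotsb+x_n\le t+\dotsb+n$, with equality at $\pi$.
\end{proof}

The only other fact we need holds for every polytope: each extreme point is the unique maximizer of some linear function. (Take the sum of the outer normals of the defining inequalities that are tight at the point.)

\section{Characterizing the Permutahedron with One Ordering Constraint} \label{sec:main}

We treat the tiebreaking constraint first, and then allow an arbitrary gap between the two coordinates.

\subsection{The Tiebreaking Constraint}

\begin{theorem}[Lim and Wright \cite{LW}] \label{thm:tiebreak}
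The extreme points of $Q=\{x\in\cPH^n \mid x_1+1\le x_n\}$ are all permutations.
\end{theorem}

\begin{proof}
Let $x$ be an extreme point of $Q$, and choose $c$ so that $x$ is the unique maximizer of $y\mapsto c^Ty$ over $Q$. It suffices to find a permutation $\pi\in Q$ with $c^Tx\le c^T\pi$, since then $x=\pi$.

If $c_1<c_n$, any permutation that sorts $c$ lies in $Q$, and Lemma~\ref{lem:sort} applies. Otherwise put $\lambda=(c_1-c_n)/2\ge0$ and $d=c+\lambda(e_n-e_1)$. Since $d_1=d_n$, some permutation $\pi$ sorts $d$ and has $\pi(n)=\pi(1)+1$. Then $\pi\in Q$, and Lemma~\ref{lem:sort} together with $x_n-x_1\ge1$ gives
\[
  c^Tx \;=\; d^Tx-\lambda(x_n-x_1)\;\le\; d^T\pi-\lambda\;=\;c^T\pi. \qedhere
\]
\end{proof}

\subsection{Larger Gaps}

For a gap of $k$, we move the two coefficients symmetrically about their average until they just enclose $k-1$ of the others.

\begin{theorem} \label{thm:gap}
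Let $i,j\in[n]$ be distinct and let $k\in[n-1]$. The extreme points of $Q_k=\{x\in\cPH^n\mid x_i+k\le x_j\}$ are all permutations.
\end{theorem}

\begin{proof}
As before, given $x\in Q_k$ and $c\in\bR^n$, it suffices to find a permutation $\pi\in Q_k$ with $c^Tx\le c^T\pi$. Put $m=(c_i+c_j)/2$. Let $S$ consist of $k-1$ indices $a\notin\{i,j\}$ with the smallest distances $|c_a-m|$, and let $r$ be the largest of these $k-1$ distances ($r=0$ if $k=1$). Put
\[
  \lambda=r-(c_j-c_i)/2 .
\]

If $\lambda<0$, then $c_i<m-r\le m+r<c_j$. Any permutation that sorts $c$ therefore places $i$ before $j$ with all of $S$ between them. It lies in $Q_k$, and Lemma~\ref{lem:sort} applies.

If $\lambda\ge0$, put $d=c+\lambda(e_j-e_i)$, so that $d_i=m-r$ and $d_j=m+r$. The entries of $d$ indexed by $S$ lie in $[d_i,d_j]$, and every other entry is at most $d_i$ or at least $d_j$. We can therefore sort $d$ so that $i$, the members of $S$, and $j$ form a consecutive block, in that order. The resulting permutation has $\pi(j)=\pi(i)+k$. Hence $\pi\in Q_k$, and
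\[
  c^Tx \;=\; d^Tx-\lambda(x_j-x_i)\;\le\; d^T\pi-\lambda k\;=\;c^T\pi. \qedhere
\]
\end{proof}

The equal spacing of $1,\dotsc,n$ enters at just one point of each proof: two indices that are $k$ places apart in the sorted list receive values that differ by exactly $k$.

\section{Consequences for the Relaxation} \label{sec:uses}

\paragraph{Strength of the Tiebreaking Constraint.}
By Theorem~\ref{thm:tiebreak}, $Q$ is the convex hull of the permutations with $\pi(1)<\pi(n)$. Any linear inequality that retains all of them is therefore already valid on $Q$. This is the use made of the theorem in \cite{LW}.

\paragraph{Linear Optimization.}
The permutation constructed in each proof depends only on $c$, so it maximizes $c^Tx$ over the whole feasible set. A conditional gradient step thus needs one sort over $Q$, and at most two over $Q_k$ (the first to find $S$), for a total of $O(n\log n)$ operations.

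\paragraph{A Compact Formulation.}
A \emph{comparator} on wires $a,b$ puts the smaller of their two values on $a$ and the larger on $b$. A \emph{sorting network} is a sequence of comparators that puts every input vector in nondecreasing order. Goemans relaxes each comparator by requiring only that the vectors $y$ before it and $z$ after it satisfy
\begin{equation} \label{eqn:comp}
  y_a+y_b=z_a+z_b,\qquad z_a\le y_a,\qquad z_a\le y_b,\qquad z_l=y_l \ \text{ for } l\notin\{a,b\}.
\end{equation}

\begin{theorem}[Goemans \cite{Goemans}] \label{thm:goemans}
Fix a sorting network and a nondecreasing vector $v\in\bR^n$. The set $X_v$ of inputs from which the relaxed comparators \eqref{eqn:comp} can produce the output $v$ is the convex hull of the permutations of $v$.
\end{theorem}

A proof appears in Appendix~\ref{app:goemans}. Take $v=(1,\dotsc,n)^T$ and impose $x_i+k\le x_j$ on the input. By Theorem~\ref{thm:gap}, this one extra inequality gives an exact extended formulation of the convex hull of the permutations with $\pi(i)+k\le\pi(j)$.

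\section{Conclusions and Future Work}

A single ordering constraint can be absorbed into a linear objective by changing two coefficients, after which sorting finds an optimal point. This is enough to prove the theorem of Lim and Wright, for every gap $k\in[n-1]$.

The conclusion can fail for two constraints. On $\cPH^3$, the inequalities $x_1+1\le x_2$ and $x_1+1\le x_3$ from an example in \cite{LW} admit the point $(4/3,7/3,7/3)^T$, although both feasible permutations have $\pi(1)=1$. It would be useful to know which systems of gap constraints leave only permutations as extreme points.

\begin{thebibliography}{99}

\bibitem{LW} C.~H. Lim and S.~J. Wright, ``Sorting network relaxations for vector permutation problems,'' arXiv:1407.6609, 2014. Conference version: ``Beyond the Birkhoff polytope: Convex relaxations for vector permutation problems,'' \emph{Advances in Neural Information Processing Systems 27}, 2014.

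\bibitem{Fogel} F.~Fogel, R.~Jenatton, F.~Bach, and A.~d'Aspremont, ``Convex relaxations for permutation problems,'' \emph{Advances in Neural Information Processing Systems 26}, 2013.

\bibitem{Goemans} M.~X. Goemans, ``Smallest compact formulation for the permutahedron,'' \emph{Mathematical Programming}, vol.~153, pp.~5--11, 2015.

\bibitem{AFS} A.~von Arnim, U.~Faigle, and R.~Schrader, ``The permutahedron of series-parallel posets,'' \emph{Discrete Applied Mathematics}, vol.~28, pp.~3--9, 1990.

\bibitem{Schulz} A.~S. Schulz, ``The permutahedron of series-parallel posets,'' \emph{Discrete Applied Mathematics}, vol.~57, pp.~85--90, 1995.

\bibitem{QW} M.~Queyranne and Y.~Wang, ``Single-machine scheduling polyhedra with precedence constraints,'' \emph{Mathematics of Operations Research}, vol.~16, pp.~1--20, 1991.

\bibitem{GW} M.~X. Goemans and D.~P. Williamson, ``Two-dimensional Gantt charts and a scheduling algorithm of Lawler,'' \emph{SIAM Journal on Discrete Mathematics}, vol.~13, pp.~281--294, 2000.

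\bibitem{Lawler} E.~L. Lawler, ``Sequencing jobs to minimize total weighted completion time subject to precedence constraints,'' \emph{Annals of Discrete Mathematics}, vol.~2, pp.~75--90, 1978.

\bibitem{GG} P.~Gaiha and S.~K. Gupta, ``Adjacent vertices on a permutohedron,'' \emph{SIAM Journal on Applied Mathematics}, vol.~32, pp.~323--327, 1977.

\bibitem{Sidney} J.~B. Sidney, ``Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs,'' \emph{Operations Research}, vol.~23, pp.~283--298, 1975.

\bibitem{vdV} S.~L. van de Velde, ``Dual decomposition of a single-machine scheduling problem,'' \emph{Mathematical Programming}, vol.~69, pp.~413--428, 1995.

\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, Chapter~X. Cambridge University Press, 1934.

\bibitem{KP} V.~Kaibel and K.~Pashkovich, ``Constructing extended formulations from reflection relations,'' arXiv:1011.3597, 2010.

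\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:goemans}} \label{app:goemans}

The argument below is a dual form of the comparator-by-comparator proofs in \cite{Goemans,KP,LW}. It is about as long as the short proof in \cite{LW}, and we claim no simplification here. Section~\ref{sec:main} does not depend on it.

\begin{proof}
The set $X_v$ is convex, and it contains every permutation of $v$ because exact comparators satisfy \eqref{eqn:comp}.

Conversely, let $x\in X_v$ and $c\in\bR^n$. Pass $c$ through the exact network while $x$ passes through the relaxed one to $v$, and follow their inner product. Suppose the entries of $c$ arriving at a comparator are $p\le q$, and let $y_*\in\{y_a,y_b\}$ be the value on a wire that carries $p$. The contributions of the two wires before and after the comparator are the two sides of
\[
  q(y_a+y_b)-(q-p)y_*\;\le\;q(z_a+z_b)-(q-p)z_a,
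\]
which holds by \eqref{eqn:comp}. So the inner product never decreases. Its final value is the inner product of $v$ with a rearrangement of $c$, which equals $c^Tw$ for some permutation $w$ of $v$. Thus $c^Tx\le c^Tw$. Since $c$ was arbitrary, no hyperplane strictly separates $x$ from the convex hull of the permutations of $v$, and $x$ lies in that hull.
\end{proof}

\end{document}
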